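# Energy Trading between Microgrids with I.I.D. Inputs: Zero Individual Cost Gap at Any Storage Capacity and an $O(1/\sqrt n)$ Social Cost Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao et al. bound the time average cost of a trading microgrid (MG) by its optimum plus $A/V$, using storage and delay of order $V$. We give a trading mechanism in which this gap is zero. The inputs are bounded and i.i.d. over time, with an unknown law and arbitrary dependence between the $n$ MGs. When the others follow their prescribed strategies, each MG attains the least time average cost of any causal strategy with the same storage, backlog and deadline limits. This includes strategies that misreport. The budget balances exactly in every slot. With a participation fee of order $1/\sqrt n$, the expected cost per MG is within $O(1/\sqrt n)$ of optimal centralized control, uniformly in capacities and deadlines. This order is optimal for deficit-free protocols that consult the MGs one after another. If MGs may also have loads committed one slot ahead, it is optimal for all deficit-free mechanisms with small incentive and participation errors. The planning step takes exponential time.

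## I. Introduction

Interconnected microgrids can absorb fluctuations of renewable generation by storing energy, postponing loads and trading. Each MG has its own owner, so a control rule is useful only if the owner has no reason to depart from it.

Qiao et al. [1] combine Lyapunov optimization with a double auction. Their Theorem 1 bounds the battery level, backlog and delay of MG $i$ by quantities of order $V_i$. For i.i.d. inputs it states that

$$\text{time average cost of MG } i\ \le\ P_1^*+A_i/V_i ,$$

where $P_1^*$ is the individual optimum. Three questions remain. First, the bound leaves a positive gap at every finite capacity. Second, a trade changes the queues of other MGs, and hence their later bids. The drift argument does not account for this effect on prices. Third, no bound is given on the loss of social welfare.

We address all three by replacing the auction and the controller. For bounded inputs that are i.i.d. over time, our contributions are as follows.

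- **Zero individual gap.** At every capacity and deadline, an MG that deviates alone and respects the same limits saves at most $O((n/N)^{1/9})$ per slot over $N$ slots. The deviator may know the input law and observe all MGs. The mechanism does not know the law.
- **Social cost.** Payments balance in every slot. The expected cost per MG exceeds the centralized optimum by $O(1/\sqrt n)$, with no term depending on storage or delay. Joining costs an MG at most a fee of order $1/\sqrt n$. The fee can be reduced to any inverse power of $n$ at the price of a factor $O(\sqrt{\log n})$ in the social gap.
- **Lower bounds.** The order $1/\sqrt n$ is optimal for deficit-free one-pass protocols in the model of [1]. When committed loads are allowed, it is optimal for all deficit-free mechanisms whose incentive and participation errors are at most a small multiple of $1/\sqrt n$.

Section II reviews earlier work and Section III gives the model. Section IV presents the algorithm and the main theorem. Section V proves the lower bounds, and Section VI concludes.

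## II. Related Works

The closest works are [1] and the cloud trading scheme of Li et al. [2], which also joins Lyapunov optimization with a double auction. Cooperative MGs are studied in [3]. For a single decision maker, gaps that decay faster than the inverse buffer size are known under additional structure [4], [5]. Regret bounds for a single storage unit appear in [6], [7]. References [3]–[7] do not treat strategic trading.

McAfee's auction [8] and MUDA [9] are truthful, prior-free and asymptotically efficient in static markets for one good. They need no participation fee and their guarantees are multiplicative, so they are not directly comparable with ours. The efficient dynamic mechanisms of [10], [11] use known transition laws, and [12] treats linear-quadratic-Gaussian agents. Fabi et al. [13] analyze a budget-balanced energy market maker in a mean-field model with price-taking prosumers. Eschenbaum and Greber [14] quantify losses caused by strategic battery owners. We know of no earlier result that combines the guarantees of Theorem 1 below.

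We borrow several ideas. Sequential charging comes from incremental cost sharing [15]. Market makers whose depth grows with trading appear in [16], [17]. Giving the budget residual to one agent is used in [18]. The random-order estimate follows the approach of [19], and the planner is a form of sparse sampling [20]. Our first lower bound uses virtual values [21].

## III. System Model and Trading Framework

### A. System Model

*1) Energy Generation and Purchase:* In slot $t=0,1,\dots$, MG $i$ harvests $R_i(t)$. It can buy any amount from the macrogrid at the public price $P(t)\in[0,P^{\max}]$. Surplus energy can be discarded. We write $y^+=\max(y,0)$.

*2) Energy Storage:* The net charge $u_i(t)$ and the battery level satisfy

$$-D_i^{\max}\le u_i(t)\le C_i^{\max},\qquad B_i(t+1)=B_i(t)+u_i(t)\in[0,B_i^{\max}],\tag{1}$$

with a given $B_i(0)\in[0,B_i^{\max}]$.

*3) Load Service:* The delay-intolerant load is $I_i(t)$. Delay-tolerant load $T_i(t)$ joins a queue, which receives service $J_i(t)$:

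$$0\le J_i(t)\le J_i^{\max},\qquad Q_i(t+1)=(Q_i(t)-J_i(t))^++T_i(t),\qquad Q_i(0)=0.\tag{2}$$

The MG has a backlog limit $Q_i^{\max}$ and an integer deadline $\delta_i\ge1$. Under first-in first-out service, both are met exactly when

$$Q_i(t+1)\le \ell_i(t):=\min\Big\{Q_i^{\max},\ \sum_{r=t-\delta_i+1}^{t}T_i(r)\Big\}\quad\text{for all }t,\tag{3}$$

where $T_i(r)=0$ for $r<0$. We assume $0\le T_i(t)\le\min\{J_i^{\max},Q_i^{\max}\}$. Then $T_i(t)\le\ell_i(t)$, so (3) is equivalent to

$$J_i(t)\ge \rho_i(t):=Q_i(t)+T_i(t)-\ell_i(t).\tag{4}$$

If (3) held in the previous slot, then $\rho_i(t)\le\max\{T_i(t),T_i(t-\delta_i)\}\le J_i^{\max}$. Thus full service always preserves (3).

We also allow a *committed load*. In slot $t-1$ the MG chooses a level $z_i(t)\in[0,1]$, with $z_i(0)=0$. In slot $t$ it draws $z_i(t)O_i(t)$ and earns $\theta_iz_i(t)$, where $O_i(t)$ is random and may have either sign. The model of [1] corresponds to $O_i=\theta_i=0$. The net draw is

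$$d_i=I_i-R_i+u_i+J_i+z_iO_i .$$

**Assumption.** The input vectors $\big(P(t),(R_i(t),I_i(t),T_i(t),O_i(t))_{i\le n}\big)$ are i.i.d. over $t$. For a public constant $M>0$, each of $|I_i-R_i|$, $|O_i|$, $C_i^{\max}$, $D_i^{\max}$ and $J_i^{\max}$ is at most $M/4$, and $0\le\theta_i\le MP^{\max}$.

In particular, $|d_i|\le M$. Put $\bar P=\mathbb E P(t)$. Each MG knows its own parameters and sees the price and its own inputs at the start of each slot.

### B. Problem Formulation

*1) Microgrid Time Average Cost Minimization Problem:* MG $i$ buys $x_i(t)\in[-M,M]$ from the auctioneer, where a negative value is a sale. It pays according to a tariff $Y$ and covers any shortage from the macrogrid. Its cost is

$$U_i=P\,(d_i-x_i)^++Y(x_i)-\theta_iz_i .$$

Given the strategies of the others, its problem is

$$\textbf{P1:}\qquad P_1^*=\inf\ \limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,U_i(t).$$

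The infimum is over all *deviations*, meaning all possibly randomized rules for reports and actions that satisfy (1)–(3). A deviation may use the input law, all parameters, the auctioneer's initial randomness, and the current and past inputs of all MGs. It may not use future inputs.

*2) Social Cost:* The auctioneer buys $(\sum_i x_i)^+$ from the macrogrid. A *central policy* for a set $\mathcal S$ of MGs controls their devices subject to (1)–(3), knowing the law and all current and past inputs. Its cost is

$$U^*_{\mathcal S}=P\Big(\sum_{i\in\mathcal S}d_i^*\Big)^+-\sum_{i\in\mathcal S}\theta_iz_i^* .$$

Problem **P2** minimizes the upper time average of $\mathbb E U^*_{\mathcal S}$ for $\mathcal S=\{1,\dots,n\}$. We denote its value by $P_2^*$.

*3) Discussion of the System Model:*

- Energy is fungible, as in the balance constraint of [1]. We do not impose the informal restriction made there that traded energy is never stored.
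- The price is part of the i.i.d. input vector. The components of this vector may be arbitrarily dependent.
- The limits (3) are part of our P1, whereas in [1] they are conclusions of the theorem. We compare the two statements after Theorem 1.

## IV. Algorithm

Part A defines the tariffs, Part B defines the controller, and Part C proves the main theorem.

### A. Trading Mechanism

Fix a fee parameter $\varphi\in(0,1]$ and a spread $\tau\in(0,1]$. At time zero the auctioneer draws a uniformly random order $\sigma$ of the MGs and keeps it forever. In this part, subscripts denote positions in the order.

Every slot starts with relative price $\pi_1=1/2$ and depth $K_1=8n\varphi M$. Let $[y]_0^1$ denote the projection of $y$ onto $[0,1]$. Position $k<n$ is offered the tariff

$$Y_k(x)=P\big(\varphi M+\tau|x|+\Gamma_k(x)\big),\qquad \Gamma_k(x)=\int_0^x[\pi_k+y/K_k]_0^1\,dy.\tag{5}$$

After it chooses $x_k$, the auctioneer sets

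$$\pi_{k+1}=[\pi_k+x_k/K_k]_0^1,\qquad K_{k+1}=K_k+2\tau|x_k|.$$

The last position is offered

$$Y_n(x)=P\Big(x+\sum_{k<n}x_k\Big)^+-\sum_{k<n}Y_k(x_k).\tag{6}$$

All tariffs are $2P^{\max}$-Lipschitz in $x$.

**Lemma 1.** For arbitrary trades in $[-M,M]$,

$$Y_n(x)\le P(\varphi M+x^+),\qquad \sum_{k<n}|\pi_{k+1}-\pi_k|\le\Lambda:=\frac1\tau\ln\Big(1+\frac{\tau}{4\varphi}\Big).$$

**Proof.** For $v\in\{0,1\}$ and $k\le n$, we claim that

$$n\varphi M+\sum_{j<k}\big(\Gamma_j(x_j)+\tau|x_j|-vx_j\big)\ \ge\ \frac{K_k}{2}(\pi_k-v)^2.\tag{7}$$

Equality holds for $k=1$. For the induction step, let $g(y)=\frac{K_k}{2}([\pi_k+y/K_k]_0^1-v)^2$. Where the projection is inactive, $g'=\Gamma_k'-v$. Where it is active, $g'=0$ and $y(\Gamma_k'(y)-v)\ge0$. Integrating from $0$ to $x_k$ gives

$$\Gamma_k(x_k)-vx_k\ge \frac{K_k}{2}\big((\pi_{k+1}-v)^2-(\pi_k-v)^2\big).$$

Also $\tau|x_k|\ge\frac12(K_{k+1}-K_k)(\pi_{k+1}-v)^2$. Adding these inequalities proves (7).

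Taking $k=n$ and both values of $v$ yields $\sum_{k<n}Y_k(x_k)\ge P\big((\sum_{k<n}x_k)^+-\varphi M\big)$. Since $(a+b)^+\le a^++b^+$, the first assertion follows.

Next, $r_k=|\pi_{k+1}-\pi_k|$ is at most $\min\{1,|x_k|/K_k\}$. As $\ln(1+2y)\ge y$ on $[0,1]$, we have $\ln(K_{k+1}/K_k)\ge\tau r_k$. Sum over $k$ and use $K_n\le K_1+2\tau nM$. ∎

### B. Sampling Based Solution of P1

Each MG reports its parameters at time zero and its inputs in every slot. The auctioneer returns a recommended action, which the MG is free to ignore. An action is $a=(x,u,J,z')$, where $z'$ is the commitment for the next slot. The *safe action* is $(0,0,J^{\max},0)$, and it is recommended in the first $n$ slots.

Later slots are divided into consecutive blocks. A block starting at $t_0\ge n$ has length $H=\lfloor(t_0/n)^{1/9}\rfloor$. Put $m=H^8$. Split the first $nHm\le t_0$ slots, in a fixed way, into disjoint sets of size $m$, one for each position and each slot of the block. The reports from these slots serve as samples.

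Number the slots of the block $1,\dots,H$. We define plans in order of position. For position $k$, let $\xi_t$ consist of the price and the inputs of positions $1,\dots,k$ in slot $t$. Let $\xi_t^1,\dots,\xi_t^m$ be the corresponding samples. If earlier positions follow their plans, the tariff of position $k$ in slot $t$ is a known function of $\xi_{1:t}$.

The plan controls a *virtual copy* of the MG, whose variables carry the superscript $\circ$. This copy starts the block with an empty battery, an empty queue, no earlier arrivals and zero commitment. Its actions lie in a finite grid $\mathcal A$:

- $x$, $u$ and $J$ are multiples of $h=M/H$ within their ranges, and $J=J^{\max}$ is also allowed;
- $z'$ is a multiple of $1/H$ in $[0,1]$.

Thus $|\mathcal A|\le(2H+1)^4$. A grid action is *admissible* in slot $t$ if it is safe, or if the virtual copy then satisfies (1)–(3) in that slot. By induction, admissible sequences satisfy (1)–(3) throughout the block.

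Write $\bar U=U-Y(0)$, and let $c_t(\xi_{1:t},a_{1:t})$ be this quantity for the virtual copy. Both are bounded in absolute value by $L=5MP^{\max}$. Define

$$(\mathcal T_tf)(\xi_{1:t},a_{1:t-1})=\min_{a_t\text{ admissible}}\big\{c_t(\xi_{1:t},a_{1:t})+f(\xi_{1:t},a_{1:t})\big\},$$

$$\widehat W_H=0,\qquad \widehat W_{t-1}(\xi_{1:t-1},a_{1:t-1})=\frac1m\sum_{j=1}^m(\mathcal T_t\widehat W_t)\big((\xi_{1:t-1},\xi_t^j),a_{1:t-1}\big).\tag{8}$$

In slot $t$, the plan recommends the lexicographically first minimizer in $\mathcal T_t\widehat W_t$, evaluated at the reported inputs and the earlier recommendations. All these functions are Borel, since $\mathcal A$ is finite.

**Prescribed strategy.** Report truthfully and use the recommended trade. Use the recommended commitment, except that the commitment for the first slot of a block is zero. Operate the real devices with

$$u=\min\{u^\circ,B^{\max}-B\},\qquad J=\max\{J^\circ,\rho\}.\tag{9}$$

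A plan uses no report or trade of a later position. Consequently:

> **(E)** If the MGs before $i$ follow the prescribed strategy, the entire sequence of tariffs offered to $i$ is unaffected by the behavior of $i$ and of all later MGs.

In the next two lemmas the order is fixed, and the MGs before the one considered follow the prescribed strategy.

**Lemma 2.**

(a) The prescribed strategy satisfies (1)–(3). On each block, $\sum_t\bar U(t)\le\sum_tc_t+P^{\max}Q^{\max}$, where $c_t$ is evaluated along the plan.

(b) Every deviation, with costs $U'$, can be converted causally into an admissible sequence on the block with $\sum_tc_t\le\sum_t\bar U'(t)+P^{\max}(B^{\max}+9M)$.

**Proof.** (a) By (9), $B(t+1)=\min\{B(t)+u^\circ(t),B^{\max}\}$. Induction gives $B\ge B^\circ\ge0$. Since $u$ lies between $0$ and $u^\circ$, (1) holds. Constraints (2) and (3) follow from (4) and $\rho\le J^{\max}$. This argument does not depend on the other MGs.

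Let $e(t)=J(t)-J^\circ(t)$ and $\Delta(t)=(Q(t)-Q^\circ(t))^+$. If $e(t)=0$, then $\Delta(t+1)\le\Delta(t)$. If $e(t)>0$, then $J(t)=\rho(t)\le Q(t)$, and

$$Q(t+1)=Q(t)-J^\circ(t)-e(t)+T(t)=\ell(t)\ge Q^\circ(t+1)\ge Q^\circ(t)-J^\circ(t)+T(t).$$

In both cases $\Delta(t+1)+e(t)\le\Delta(t)$. Hence $\sum_te(t)\le Q^{\max}$. Since $d\le d^\circ+e$, the cost bound follows.

(b) Round $x$ and $z'$ toward zero, and round $J$ up to the grid. Then $Q^\circ(t+1)$ is at most $Q(t+1)\le\ell(t)$, and also at most the total arrivals so far in the block. The minimum of these two bounds is $\ell^\circ(t)$, so the virtual queue satisfies (3).

Let $\tilde u$ be $u$ rounded toward zero. Let $B^\circ(t+1)$ be the projection of $B^\circ(t)+\tilde u(t)$ onto $[0,h\lfloor B^{\max}/h\rfloor]$. Its increment $u^\circ$ is a grid point between $0$ and $\tilde u$, so (1) holds. Put $b=(u^\circ-\tilde u)^+$, and now let $\Delta=(B-B^\circ)^+$. There are three cases.

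1. The projection acts at zero. Then $\Delta(t+1)+b(t)=B(t)-B^\circ(t)+u(t)-\tilde u(t)\le\Delta(t)+h$.
2. It acts at the upper end. Then $b(t)=0$ and $\Delta(t+1)\le h$.
3. It is inactive. Then $b(t)=0$ and $\Delta(t+1)\le\Delta(t)+h$.

Therefore $\sum_tb(t)\le B^{\max}+M$.

Apart from $b(t)$, rounding raises $d-x$ by at most $3.25h$ per slot. It raises the tariff by at most $2P^{\max}h$ and lowers $\theta z$ by at most $P^{\max}h$. The zero commitment in the first slot adds at most $1.25MP^{\max}$. The total increase is at most $P^{\max}(B^{\max}+8.5M)$. ∎

**Lemma 3.** On each block, $\mathbb E\sum_tc_t$ under the plan exceeds its value under any causal admissible sequence by at most $8L$. The competing sequence may use all the information allowed to a deviation.

**Proof.** Condition on the samples of the earlier positions. This fixes the functions $c_t$. The samples of position $k$ and the inputs of the block remain independent, with their original law.

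Define $W_t$ by (8), with the sample average replaced by the true expectation. Since $\xi_t$ is independent of the past of all MGs, every causal admissible sequence satisfies $\mathbb E\,\mathcal T_tW_t=\mathbb E\,W_{t-1}$ along its path. Telescoping gives

$$\mathbb E\sum_tc_t=W_0+\sum_t\mathbb E\,[c_t+W_t-\mathcal T_tW_t].\tag{10}$$

Each bracket is nonnegative, so every competitor costs at least $W_0$.

Let

$$\varepsilon_t=\sup_{\xi_{1:t}}\ \mathbb E\max_{a_{1:t}\in\mathcal A^t}|\widehat W_t-W_t|,$$

where the expectation is over the samples. The function $\widehat W_t$ uses only the samples for slots after $t$, so it is independent of each $\xi_t^j$. Replacing $\widehat W_t$ by $W_t$ in (8) therefore causes an expected maximal error of at most $\varepsilon_t$.

What remains, for each $a_{1:t-1}$, is an average of $m$ independent variables in $[-HL,HL]$ with mean $W_{t-1}$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

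$$\varepsilon_{t-1}\le\varepsilon_t+HL\sqrt{\frac{2\ln(2|\mathcal A|^H)}{m}}\le\varepsilon_t+\frac{4L}{H^2}.$$

Here we used $\ln(2|\mathcal A|^H)\le\ln2+4H\ln(2H+1)\le8H^2$. Since $\varepsilon_H=0$, we obtain $\varepsilon_t\le4L/H$.

Under the plan, the bracket in (10) is at most $2\max_{a_{1:t}}|\widehat W_t-W_t|$ at the realized inputs. These inputs are independent of the samples. The plan therefore costs at most $W_0+2\sum_t\varepsilon_t\le W_0+8L$. ∎

### C. Algorithm Analysis

**Theorem 1.** Under the assumptions of Section III, the following hold for every $n\ge1$, all capacities and deadlines, and all $\varphi,\tau\in(0,1]$.

1. An MG that follows the prescribed strategy meets its battery, backlog and deadline limits on every sample path.

2. Whatever the MGs do, their payments in each slot sum to the auctioneer's expense $P(\sum_ix_i)^+$.

3. Fix any order, and let the MGs before $i$ follow the prescribed strategy. Let $U_i$ be the cost of $i$ under the prescribed strategy and $U_i'$ its cost under any deviation. For all $N\ge n$,
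$$\frac1N\sum_{t<N}\mathbb E\,[U_i(t)-U_i'(t)]\le4P^{\max}\big(B_i^{\max}+Q_i^{\max}+54M\big)\Big(\frac nN\Big)^{1/9}.\tag{11}$$
In particular,
$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,U_i(t)=P_1^* .$$

4. Under the same conditions, this time average cost is at most the optimal cost of MG $i$ operating alone, plus $\varphi M\bar P$.

5. Suppose all MGs follow the prescribed strategy. For every set $\mathcal S$ and every central policy for $\mathcal S$,
$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\Big[\sum_{i\in\mathcal S}U_i(t)-U_{\mathcal S}^*(t)\Big]\le M\bar P\big(n(\varphi+\tau)+\Lambda+\sqrt n+1\big),\tag{12}$$
where the expectation includes the random order. In particular, for $\varphi=\tau=n^{-1/2}$, the time average cost per MG is at most
$$\frac{P_2^*}{n}+\frac{5M\bar P}{\sqrt n}.$$

**Proof.**

*1) and 2).* These follow from the feasibility argument in Lemma 2(a) and from (6).

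*3).* By (E), both strategies face the same tariffs, so $U_i-U_i'=\bar U_i-\bar U_i'$. By Lemmas 2 and 3, each complete block contributes at most $P^{\max}(B_i^{\max}+Q_i^{\max}+49M)$ in expectation.

A slot $t$ in a block starting at $t_0$ satisfies $t\le2t_0$, so that block has length at least $\frac13(t/n)^{1/9}$. The number of complete blocks before $N$ is therefore at most

$$\sum_{t=n}^{N-1}3(n/t)^{1/9}\le4n^{1/9}N^{8/9}.$$

At most $n+(N/n)^{1/9}\le2n^{1/9}N^{8/9}$ slots lie outside these blocks, and each contributes at most $2L$. Adding the contributions proves (11). The prescribed strategy is itself allowed in P1, which gives the equality with $P_1^*$.

*4).* The MG can run any stand-alone policy with $x=0$. By (5) and Lemma 1, it then pays the auctioneer at most $\varphi MP$ per slot. Apply (11).

*5).* Fix the order, and let $i\in\mathcal S$ have position $k<n$. Let $a$ denote its prescribed actions. Let $a^*$ denote its actions under the central policy, together with the trade $x^*=d_i^*$.

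For $s\in(0,1]$, the combination $(1-s)a+sa^*$ is a deviation. Indeed, a deviator can simulate both action sequences. The battery constraints are linear, and $Q(t)$ is convex in the service sequence by (2), so the combination is feasible.

Write $U_i=F(a)+P\Gamma_k(x)$, where

$$F=P(d-x)^++P(\varphi M+\tau|x|)-\theta_iz$$

is convex in the actions. The function $\Gamma_k$ is convex and vanishes at zero. Its derivative is $1/K_1$-Lipschitz and equals $\pi_{k+1}$ at the prescribed trade $x$. In particular, $\Gamma_k(x)\le\pi_{k+1}x$. By (E), the cost $U_i^s$ of the combination satisfies

$$
\begin{aligned}
U_i^s-U_i&\le s\big[F(a^*)-F(a)+P\pi_{k+1}(d_i^*-x)\big]+2s^2PM^2/K_1\\
&\le s\big[F(a^*)+P\pi_{k+1}d_i^*-U_i\big]+2s^2PM^2/K_1 .
\end{aligned}
$$

Apply (11), let $N\to\infty$, divide by $s$, and let $s\downarrow0$. We obtain

$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\big[U_i-F(a^*)-P\pi_{k+1}d_i^*\big]\le0.\tag{13}$$

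Moreover,

$$F(a^*)+P\pi_{k+1}d_i^*\le P\pi_kd_i^*-\theta_iz_i^*+PM\big(\varphi+\tau+|\pi_{k+1}-\pi_k|\big).$$

If $i$ is last, apply (11) to the deviation $a^*$ itself. By Lemma 1 its cost is at most

$$P\big(\varphi M+(d_i^*)^+\big)-\theta_iz_i^*\le P\pi_nd_i^*-\theta_iz_i^*+PM(\varphi+1).$$

Set $d_i^*=0$ for $i\notin\mathcal S$. Sum over $\mathcal S$ and use Lemma 1. In the time average sense of (13), $\sum_{i\in\mathcal S}U_i$ is bounded by

$$P\sum_{k=1}^n\pi_kd^*_{\sigma(k)}-\sum_{i\in\mathcal S}\theta_iz_i^*+PM\big(n(\varphi+\tau)+\Lambda+1\big).\tag{14}$$

There are finitely many orders, so we may average this bound over $\sigma$.

Fix a slot, and condition on all inputs and on any randomness of the central policy. The numbers $d_i^*$ are now fixed, and $\sigma$ is still uniform. Let $\mu$ be their mean, and let $\mu_k$ be their mean over positions $k,\dots,n$. The number $\pi_k\in[0,1]$ depends on the order only through $\sigma(1),\dots,\sigma(k-1)$. Hence

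$$\mathbb E[\pi_kd^*_{\sigma(k)}]=\mathbb E[\pi_k\mu_k]\le\mu^++\mathbb E(\mu_k-\mu)^+\le\mu^++\frac{M}{2\sqrt{n-k+1}}.$$

The last step holds because $\mu_k$ is the mean of a sample drawn without replacement. It has expectation $\mu$ and variance at most $M^2/(n-k+1)$.

Summing over $k$ gives at most $(\sum_id_i^*)^++M\sqrt n$. Substitution in (14) proves (12). For $\varphi=\tau=n^{-1/2}$, the factor in parentheses in (12) is $(3+\ln\frac54)\sqrt n+1\le5\sqrt n$. ∎

**Comparison with [1].** Choose the capacity, backlog limit and deadline that Theorem 1 of [1] associates with $V_i$. Part 1 gives the same physical guarantees. Part 3 shows that no causal strategy with these guarantees has a smaller time average cost in our market. In particular, whenever a Lyapunov controller meets these limits and is within $A_i/V_i$ of a benchmark without deadlines, so is the prescribed strategy. We do not claim a zero gap to a benchmark that may ignore deadlines.

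**Smaller fees.** For any fixed $c\in(0,1]$, taking $\varphi=c/\sqrt n$ and $\tau=1/\sqrt n$ keeps the gap per MG at $O(M\bar P/\sqrt n)$. For any fixed $\alpha\ge1/2$ and $n\ge2$, taking $\varphi=n^{-\alpha}$ and $\tau=\sqrt{\ln n/n}$ gives $O(M\bar P\sqrt{\ln n/n})$.

## V. Lower Bounds

In this section a *mechanism* is any causal protocol with bounded payments, together with prescribed feasible strategies. It may know the input law, but $\theta_i$ is private to MG $i$. We use the following terms.

- It is *deficit-free* if, under prescribed play, the lower time average of $\mathbb E[\text{total payments}-P(\sum_ix_i)^+]$ is nonnegative.
- It has *error at most $\epsilon$* if two conditions hold for all values $\theta$. The upper time average saving from any unilateral deviation is at most $\epsilon$. The cost of each MG is at most its stand-alone optimum plus $\epsilon$.
- It is *one-pass* if an order is fixed before each slot, and each MG's actions use no current inputs of later MGs.

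Our mechanism is deficit-free and one-pass, with error at most $\varphi M\bar P$.

**Theorem 2.** Let $P\equiv1$ and $M=4$. There is a constant $c>0$ such that, for all large $n$, each of the following mechanisms has an instance with total time average cost at least $P_2^*+c\sqrt n$:

1. any deficit-free mechanism with error at most $c/\sqrt n$, when committed loads are allowed;
2. any deficit-free one-pass mechanism, even without committed loads and with obedient MGs.

**Proof.** We have $\sum_i(d_i-x_i)^++(\sum_ix_i)^+\ge(\sum_id_i)^+$. In a deficit-free mechanism, the expected total of payments and private purchases is therefore at least $\mathbb E(\sum_id_i)^+$ in time average.

*1).* Let each MG have only a committed load, and let the $O_i(t)$ be independent fair signs. Put $\theta_i=\kappa v_i$ with $\kappa=(56n)^{-1/2}$. Draw the $v_i$ independently from $\{1,\dots,r\}$, with $\Pr(v_i\ge j)=(2/3)^{j-1}$ for $j\le r$.

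Define $\psi(j)=(j-2)^+$ for $j<r$, and $\psi(r)=r$. As $r\to\infty$, we have $\mathbb Ev_i^2\to15$ and $\mathbb E\psi(v_i)^2\to20/3$. Fix $r$ such that

$$\mathbb Ev_i^2>14,\qquad \mathbb E\psi(v_i)^2<7.$$

There are finitely many profiles $v$. Along a common subsequence of horizons, the time averages of $\mathbb Ez_i$ and of the expected outlay of MG $i$ converge for every profile. Call the limits $q_i(v)$ and $p_i(v)$.

For independent fair signs, the sharp Khintchine inequality [22] states that $\mathbb E|\sum_iz_iO_i|\ge\|z\|_2/\sqrt2$ for every real vector $z$. The commitment $z(t)$ is independent of $O(t)$. Symmetry and Jensen's inequality therefore give

$$\sum_ip_i(v)\ge\|q(v)\|_2/\sqrt8.\tag{15}$$

Let $\bar q_i(j)$ and $w_i(j)$ be the expectations of $q_i$ and of $\kappa v_iq_i-p_i$, given $v_i=j$. Let $\epsilon$ be the error. Standing alone costs at most zero, so $w_i(1)\ge-\epsilon$. Type $j+1$ can imitate type $j$, so

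$$w_i(j+1)\ge w_i(j)+\kappa\bar q_i(j)-\epsilon.$$

Since $\Pr(v_i>j)=2\Pr(v_i=j)$ for $j<r$, summation gives $\mathbb Ep_i\le\kappa\,\mathbb E[\psi(v_i)q_i]+r\epsilon$. By (15) and the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\big(8^{-1/2}-\kappa\|\psi(v)\|_2\big)\|q\|_2\Big]\le nr\epsilon .$$

By the law of large numbers, $8^{-1/2}-\kappa\|\psi(v)\|_2$ converges in $L^1$ to a constant $\beta>0$. As $\|q\|_2\le\sqrt n$, it follows that $\mathbb E\|q\|_2\le nr\epsilon/\beta+o(\sqrt n)$. The total cost is at least $-\|\theta\|_2\|q\|_2\ge-r\|q\|_2$. For $\epsilon\le c/\sqrt n$, its expectation is thus at least $-(r^2c/\beta+o(1))\sqrt n$.

A central policy can use $z_i=v_i/r$. Its cost is at most

$$\tfrac12\|z\|_2-\theta\cdot z=\frac{\|v\|_2}{r}\Big(\frac12-\kappa\|v\|_2\Big).$$

Because $\mathbb Ev_i^2>14$, this has expectation $-(c_0+o(1))\sqrt n$ for some $c_0>0$. Choose $c$ with $c(1+r^2/\beta)<c_0$. Then some profile has gap at least $c\sqrt n$.

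*2).* Let $I_i-R_i=\zeta_i$ be independent fair signs, with no other loads. Give each MG an initially empty battery with rate limits $\eta=1/(20\sqrt n)$ and capacity $9\eta$. Put

$$S=\sum_i\zeta_i,\qquad \chi=\operatorname{sign}(S+\zeta_1/2),\qquad \lambda=\frac{1+\chi}{2},\qquad u=\sum_iu_i .$$

Then $\chi$ is a fair sign, $\lambda S=S^+$, and

$$\lambda(S+u)\le(S+u)^+\le\lambda(S+u)+n\eta\,\mathbf 1\{|S|\le n\eta\}.\tag{16}$$

Consider the central policy that uses $u_i=-\eta\chi$ when this is feasible, and $u_i=0$ otherwise. The common battery level is a random walk on ten states with uniform stationary law. Hence the time average of $\mathbb E[\lambda u]$ is $-0.45n\eta$. By the central limit theorem, $\Pr(|S|\le n\eta)<0.04$ for large $n$. Thus

$$P_2^*\le\mathbb ES^+-0.41n\eta .$$

In a one-pass mechanism, condition on the past and on the order. The MG $i$ at position $k$ satisfies

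$$\mathbb E[\chi u_i]\ge-\eta\,\mathbb E\big|\mathbb E[\chi\mid\text{the first }k\text{ signs}]\big| .$$

The last expectation is at most $1$ and is nondecreasing in $k$. At $k=\lfloor n/2\rfloor$ it tends to $\mathbb E|2\Phi(Z)-1|=1/2$, where $Z$ is standard normal with distribution function $\Phi$. Therefore $\mathbb E[\chi u]\ge-(3/4+o(1))n\eta$.

The time average of $\mathbb Eu$ is zero because the batteries are bounded. By (16), the total cost is at least $\mathbb ES^+-(3/8+o(1))n\eta$. For large $n$, the gap is at least $0.03n\eta>\sqrt n/1000$. ∎

Choosing $\varphi=c/(4\sqrt n)$ and $\tau=1/\sqrt n$ in Theorem 1 matches both bounds up to a constant factor.

## VI. Conclusion

For bounded inputs that are i.i.d. over time, a suitable market removes the individual cost gap at every storage capacity and deadline, without knowledge of the input law. The same market balances its budget in every slot. With a fee of order $1/\sqrt n$, it loses $O(1/\sqrt n)$ per MG against centralized control, which is optimal in the two settings of Theorem 2.

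The planner uses polynomially many samples, but direct evaluation of (8) takes exponential time. Participation is guaranteed only up to the fee. It also remains open whether a truthful mechanism that is not one-pass can improve the order $1/\sqrt n$ when there are no committed loads.
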